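\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{clm}{Claim}

\begin{document}
\title{Route Distribution on the Even Ring:\\ A Nash Equilibrium by Deleting One Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Khoury, Abdallah, Krause and Crichigno model the spread of a BGP route as a multi-stage game with decreasing integer rewards. Their main theorem exhibits a pure Nash equilibrium that reaches every node of an even ring of depth $K>2$, for one initial reward $f(K)$. We give a short proof that compares no payoffs on the ring. Delete one edge at the farthest node and solve the two resulting lines by backward induction. The only player who could use the deleted edge is paid too little to do so. This gives a Nash equilibrium, in general not subgame perfect, for every initial reward. When indifferent players choose the larger offer, this equilibrium reaches all nodes exactly when the reward is at least $f(K)$, and at $f(K)$ its offers are those of the original theorem.
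\end{abstract}

\section{Introduction}
Under the Border Gateway Protocol (BGP), a destination is reachable only if other networks store its route and pass it on. They bear a cost in doing so. Khoury et al.~\cite{kakc} asked whether payments between neighbors can make global distribution an equilibrium.

\paragraph{A Simple Distribution Model}
In their game, a destination $d$ pays each neighbor $r_d$ for every node that the neighbor brings in, itself included. The neighbor keeps part of this reward and offers the rest onward, and so on. On a line, a player weighs her margin against the distance that the route will travel. On a ring, two branches may also bid for the node opposite $d$.

\paragraph{Our Results}
We reprove the main theorem of~\cite{kakc} (Theorem~3 there), including the growth lemma on which it rests. On the ring with $2K$ nodes, $K>2$, it prescribes explicit equilibrium offers for the reward $r_d=f(K)=1+0!+1!+\cdots+(K-2)!$.

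The original proof evaluates the payoffs as factorials. It then rules out higher and lower offers for the left branch, the right branch and the first stage in turn. We replace that analysis with one observation: \emph{the last player of a line is offered at most one unit, and so has nothing to bid with}. The equilibria of two lines therefore survive when the lines are joined into a ring. This works for every $r_d$ (Theorem~\ref{thm:ring}). The whole proof consists of Appendices~\ref{app:line} and~\ref{app:ring} and the one-line identity~(\ref{eq:diff}).

Two further claims, which the proof does not use, show its scope. ``Nash'' cannot in general be replaced by ``subgame perfect'' (Claim~\ref{clm:nospe}). At $r_d=f(K)$, the result holds for a whole class of responses to deviations, not only ours (Claim~\ref{clm:robust}). We prove that $f(K)$ is the least reward that reaches all nodes when each branch is solved by backward induction with ties resolved toward the larger offer. Over all equilibria this minimality is false (Section~\ref{sec:disc}).

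\paragraph{Related work}
The game, the recurrence for $f$ and the equilibrium offers are due to Khoury et al.~\cite{kakc}. Their proof is the only earlier one that we know of. (The model also appears in the book~\cite{book}, which we have not consulted.) They treat one branch of the ring as a line when arguing that $f(K)$ is necessary, whereas we use the reduction to lines to prove existence. Our Lemma~\ref{lem:line} follows their induction. Identity~(\ref{eq:diff}) supplies the comparison with all shorter chains, which they assert without proof.

The inductive construction of strategies, and the study of the rewards at which a player starts to prefer one more level of depth, go back to the query incentive networks of Kleinberg and Raghavan~\cite{kr}. In that model, Arcaute et al.~\cite{akklv} found factorial growth of rewards on a path.

\section{The General Game}
We use the fixed-schedule game of~\cite[Section~2.1]{kakc}. The players are the nodes other than $d$ of a finite connected graph. We write $G(r_d)$ for the game with initial reward $r_d$, a positive integer.

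\paragraph{Strategy Space:}
The players at distance $j$ from $d$ move simultaneously at stage $j$, having seen all earlier moves. A player at stage $1$ \emph{receives} $r=r_d$. A later player receives the highest offer $r$ made to her, with a fixed rule for ties.
\begin{itemize}
\item If $r\ge1$, she \emph{joins} as a child of the node that made the offer. She then offers each neighbor at the next stage an integer in $\{0,\dots,r-1\}$, where $0$ means no offer.
\item If $r=0$, she stays out and offers $0$.
\end{itemize}
A player with no neighbor at the next stage is said to offer $0$. A strategy specifies feasible offers after every history. All strategies are pure.

\paragraph{Utility:}
A player who stays out gets $0$. Let $\delta_i$ be the number of nodes downstream of $i$, that is, her descendants in the resulting tree. If $i$ receives $r\ge1$ and offers $r_{ij}$ to $j$, then
\[
u_i=(r-1)+\sum_{j\text{ a child of }i}(r-r_{ij})(\delta_j+1).
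\]
The first term is settled before she moves, so we compare only the sum, her \emph{profit}. On a line or a ring she makes a single offer $x$, and her profit is $(r-x)\delta_i$.

A profile is a \emph{Nash equilibrium} if nobody gains by changing her strategy alone. It is \emph{subgame perfect} if this also holds from every history onward~\cite{ft}.

\section{Equilibria on the Line, the Tree, and the Ring}
On a tree, define strategies from the leaves upward. For each reward received and each next-stage neighbor, a player makes the offer that earns the most from that neighbor's subtree, given the strategies already defined. \emph{Among equally good offers she takes the largest.} Each player moves once and her subtrees do not interact, so this backward-induction profile is subgame perfect (Theorem~2 of~\cite{kakc}).

On the line $d,1,\dots,n$ we call this profile $\sigma^n$. Offers depend on the history only through the reward received, so players $2,\dots,n$ follow $\sigma^{n-1}$.

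\subsection{Competition: the ring}
The $K$-stage ring is the union of the two lines
\[
L:\ d,1,3,\dots,2K-1\qquad\text{and}\qquad R:\ d,2,4,\dots,2K-2
\]
and the edge $e=\{2K-2,\,2K-1\}$. Only player $2K-1$ can get two offers. As in~\cite{kakc}, she resolves a tie in favor of $L$. The following obstruction is sketched in~\cite[Claim~1]{kakc}.

\begin{clm}\label{clm:nospe}
If $K>2$ and $r_d\ge K+3$, then $G(r_d)$ on the $K$-stage ring has no pure subgame-perfect equilibrium.
\end{clm}
\begin{proof}
If everyone in the first $K-3$ stages keeps one unit, the remaining subgame is the $3$-stage ring with a reward $r\ge6$. Suppose that this game has a subgame-perfect equilibrium.

Consider any offers $a,b$ of players $1,2$. If $a\ge\max(b,2)$, player $3$ can secure a positive profit by offering $a-1$, so in equilibrium she wins player $5$. If $b>\max(a,1)$, player $4$ wins player $5$ for the same reason. Otherwise $a,b\le1$ and nobody does.

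On the equilibrium path, one of players $1,2$ does not have player $5$ downstream. She must offer $1$, since otherwise she earns less than the $r-1$ that this offer guarantees. Her rival's only best reply is $2$, as $2(r-2)>r-1$. But then she gains by offering $3$, as $2(r-3)>r-1$.\qed
\end{proof}

\subsection{Growth of Incentives, and an Equilibrium for Every Reward}
Let $f(0)=0$, $f(1)=1$, $f(2)=2$, and
\begin{equation}\label{eq:f}
f(m+1)=mf(m)-(m-1)f(m-1)\qquad(m\ge2).
\end{equation}
Then $f(m+1)-f(m)=(m-1)(f(m)-f(m-1))=(m-1)!$ for $m\ge2$, so $f$ is strictly increasing. A player who receives $r$ and obtains $m$ downstream nodes by offering $f(m)$ earns $p_r(m)=m(r-f(m))$. In this notation, (\ref{eq:f}) reads
\begin{equation}\label{eq:diff}
p_r(m)-p_r(m-1)=r-f(m+1)\qquad(m\ge2).
\end{equation}

\begin{lemma}\label{lem:line}
On the line with $n\ge1$ players and initial reward $r\ge1$, let $k$ be the largest integer with $k\le n$ and $f(k)\le r$. Under $\sigma^n$, exactly the first $k$ players join, and their offers are $f(k-1),f(k-2),\dots,f(0)$.
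\end{lemma}
Appendix~\ref{app:line} contains the proof. On the ring, let $\mathbf{s}^*$ be the profile that ignores $e$: the players of $L$ follow $\sigma^K$ and those of $R$ follow $\sigma^{K-1}$. In particular, player $2K-2$ always offers $0$, as she does in the profile of~\cite{kakc}.

\begin{thm}\label{thm:ring}
For all $K>2$ and $r_d\ge1$, the profile $\mathbf{s}^*$ is a Nash equilibrium of $G(r_d)$ on the $K$-stage ring. When $r_d=f(K)$, its outcome is a spanning tree, and the offer $r_i$ of each player $i$ is given by
\begin{equation}\label{eq:path}
r_{2j-1}=f(K-j),\quad r_{2j}=f(K-j-1)\quad(1\le j<K),\qquad r_{2K-1}=0.
\end{equation}
\end{thm}
Appendix~\ref{app:ring} contains the proof. Applying Lemma~\ref{lem:line} to each line also gives the growth of incentives.

\begin{corollary}\label{cor:min}
Under $\sigma^K$ on the line, and under $\mathbf{s}^*$ on the $K$-stage ring with $K>2$, the outcome is a spanning tree if and only if $r_d\ge f(K)$.
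\end{corollary}

The case $r_d=f(K)$ of Theorem~\ref{thm:ring} is Theorem~3 of~\cite{kakc}. The statement there lists only the offers~(\ref{eq:path}), which can become infeasible after a deviation. Its proof takes the responses to a deviation from the line game, through the property
\begin{quote}
(P) a lone deviator who obtains $m$ downstream nodes has offered at least $f(m)$.
\end{quote}
Our profile has this property by Lemma~\ref{lem:line}. Any other responses with this property work too, even if player $2K-2$ bids whenever she can.

\begin{clm}\label{clm:robust}
On the $K$-stage ring with $K>2$, every profile of $G(f(K))$ that produces the offers~(\ref{eq:path}) and satisfies (P) is a Nash equilibrium.
\end{clm}
\begin{proof}
A player with a choice to make receives $r=f(k)$ for some $k\ge2$. By (P), a deviation brings her $m\le k-1$ nodes and a profit of at most $p_r(m)$. By~(\ref{eq:diff}) and $p_r(0)<p_r(1)$, this is at most $p_r(k-1)$. She already earns $p_r(k-1)$. For player $2$ this is because (\ref{eq:diff}) gives $p_r(K-2)=p_r(K-1)$, and for the others it is immediate from~(\ref{eq:path}).\qed
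\end{proof}

\section{Discussion}\label{sec:disc}
Lemma~1 and Corollary~1 of~\cite{kakc} describe $f(K)$ as the least reward for which some equilibrium spans the graph. Our Corollary~\ref{cor:min} names the equilibrium instead. Two examples show that such a restriction is needed.

First, Nash equilibria allow threats. Take $r_d=K$, replace each $f(k)$ by $k$ in~(\ref{eq:path}), and let a player offer $0$ whenever she receives an unexpected reward. A deviator who receives $r$ then has at most one downstream node and earns at most $r-1$. Without deviating she earns $r-1$, except that player $2$ earns $2(K-2)\ge K-1$. This is a spanning Nash equilibrium, although $K<f(K)$ for $K\ge4$.

Second, ties matter even under subgame perfection. In $\sigma^5$, let player $2$ offer $1$ instead of $2$ when she receives $3$; both offers earn her $2$. With $r_d=8$, the offers $1,\dots,7$ now earn player $1$ the profits $7,12,10,12,12,8,4$. The offer $5$ is optimal and reaches everyone, although $f(5)=11$.

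Claim~1 of~\cite{kakc} also says that the $3$-stage ring has no Nash equilibrium when $r_d>5$. Its argument assumes equilibrium play after every pair of first-stage offers, so what it excludes is subgame perfection. Nash equilibria do exist, by Theorem~\ref{thm:ring}. Finally, $f(K)\ge K+3$ for $K\ge5$. For these $K$, Claim~\ref{clm:nospe} shows that no choice of responses makes the offers~(\ref{eq:path}) subgame perfect.

\begin{thebibliography}{9}
\bibitem{akklv} Arcaute, E., Kirsch, A., Kumar, R., Liben-Nowell, D., Vassilvitskii, S.: On threshold behavior in query incentive networks. In: Proc.\ ACM Conference on Electronic Commerce (2007)
\bibitem{ft} Fudenberg, D., Tirole, J.: Game Theory. MIT Press (1991)
\bibitem{book} Khoury, J.S., Abdallah, C.T.: Internet Naming and Discovery: Architecture and Economics. Springer (2013)
\bibitem{kakc} Khoury, J., Abdallah, C.T., Krause, K., Crichigno, J.: Route distribution incentives. arXiv:0909.3558 (2009)
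\bibitem{kr} Kleinberg, J., Raghavan, P.: Query incentive networks. In: Proc.\ IEEE Symposium on Foundations of Computer Science (2005)
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:line}}\label{app:line}
\begin{proof}
We use induction on $n$. If $n=1$ or $r=1$, then $k=1$ and the first player can only offer $0$.

Otherwise $k\ge2$. By induction, $f(m)$ is the cheapest offer that brings the first player exactly $m$ downstream nodes, for $1\le m\le n-1$. She therefore maximizes $p_r(m)$ over this range. (The maximum is at least $p_r(1)>0$, so a maximizing offer is feasible and beats the offer $0$.) By~(\ref{eq:diff}), on this range $p_r$ is nondecreasing up to $m=k-1$ and strictly decreasing afterwards. Her largest optimal offer is thus $f(k-1)$. The induction hypothesis, with this reward, gives the remaining offers.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:ring}}\label{app:ring}
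\begin{proof}
Suppose that a player other than $2K-2$ deviates. The edge $e$ still carries no offer, so her payoff is the same as in the game on her own line. There she cannot gain, because $\sigma^K$ and $\sigma^{K-1}$ are equilibria.

Player $2K-2$ is the last player of $R$, and she is not its first because $K>2$. By Lemma~\ref{lem:line} she receives at most $f(1)=1$, so her only feasible offer is $0$. Hence $\mathbf{s}^*$ is a Nash equilibrium.

For $r_d=f(K)$, Lemma~\ref{lem:line} applies with $k=K$ on $L$ and $k=K-1$ on $R$. So every player joins, and the offers are~(\ref{eq:path}).\qed
\end{proof}

\end{document}
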